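# Quantized Output Feedback Stabilization at the Minimum Data Rates by Memoryless Actuators and Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a known discrete-time linear plant with a known initial state bound, each of whose inputs and outputs has its own noiseless finite-alphabet link. The devices at the plant follow a fixed schedule and remember no past signals. First we show that uniform origin-centered actuators with a geometric zoom attain the data-rate limit if, after a short start-up, their steps carry a suitable periodic ripple. The ripple can be arbitrarily small, but in general not zero. Next we add uniform wrap-around sensors that receive nothing from the controller. These devices achieve exponential convergence for exactly the same alphabet sizes as encoders and decoders with unlimited memory. For a stabilizable and detectable single-input single-output plant, the condition is that both sizes exceed the product of the moduli of the unstable eigenvalues. The schedules depend on the plant, and their existence is proved probabilistically. Three examples conclude the paper.

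## 1. Introduction

When a control loop is closed over digital links, the controller usually has ample computing power, whereas the sensors and actuators are plain converters. Coding schemes of minimum data rate, however, place observers and block decoders at the plant. In this paper we show that removing this computation costs nothing in data rate.

Let $M$ be the product of the moduli of the unstable eigenvalues. Following Wong and Brockett (1999), Nair and Evans (2003) and Tatikonda and Mitter (2004) identified $\log_2M$ bits per sample as the threshold for stabilization. Matveev and Savkin (2005) obtained the corresponding inequalities for several sensors, and Johnston and Yüksel (2012) treated unbounded noise. Both multi-sensor results are tight under structural assumptions on the eigenspaces. All these optimal schemes use encoders with memory or with access to the state.

Simpler schemes are based on the zooming quantizers of Brockett and Liberzon (2000). Wakaiki, Zanma and Liu (2017) removed the observer from the plant side. Their actuator is a uniform origin-centered quantizer with a prescheduled range, and their sensor receives its quantization center from the controller over a third link. Their conditions are only sufficient. For an inverted pendulum with $M\approx1.24$, they use $151$, $301$ and $1601$ levels on the three links. Casini, Garulli and Vicino (2023) studied estimation with thresholds set by the receiver. Their sufficient condition involves the sum of the absolute coefficients of the characteristic polynomial rather than $M$.

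For actuators, the closest results come from fractal geometry, because the states that a fixed alphabet can keep bounded form a self-affine set. Hare and Sidorov (2015) proved that, for two levels and a controllable expanding system of order $n$, this set has interior points if $M\le2^{1/n}$. The data-rate limit would allow $M<2$. Feng and Feng (2022) and Dekking et al. (2023) found interior points for typical translation vectors and for random perturbations along the branches of a tree. An actuator has neither freedom.

Our first result (Theorem 4) closes the gap for actuators, in every dimension and for any number of inputs, by adding an arbitrarily small periodic ripple to the zoom.

Second, we quantize the outputs as well, with scheduled uniform sensors that wrap around instead of saturating (Theorem 6). All links then operate at their limits simultaneously, with worst-case guarantees and no third link. The resulting conditions are necessary and sufficient for exponential convergence, with no assumption on the Jordan structure (Theorem 7). These are existence results: we obtain no practical bounds on the periods, the overshoot or the computation in the controller.

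Several ingredients are borrowed. Random perturbation of overlapping constructions appears in Moreira and Yoccoz (2001), Peres, Simon and Solomyak (2006) and Takahashi (2019). The doubling argument in Proposition 3 is that of Erdős and Rényi (1965). Sahai and Mitter (2006) used wrap-around quantizers, and signaling through the plant, for scalar systems. Resolving a short list by feedback is classical in zero-error information theory (Elias, 1988).

Section 2 deals with the actuators, and Section 3 adds the sensors and proves necessity. Examples are given in Section 4, and Section 5 concludes.

**Notation and Definitions:** We use the Euclidean norm $|\cdot|$ and its induced norm $\|\cdot\|$. The closed ball with center $z$ and radius $r$ is $\mathcal B(z,r)$. Sums of sets are Minkowski sums. The symbols $\lesssim$ and $\gtrsim$ hide positive constants that do not depend on the horizon $T$. For a linear map $X$ with eigenvalues $\lambda$, counted with multiplicity, set
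$$M_\rho(X):=\prod_\lambda\max\{1,|\lambda|/\rho\}.$$
Empty products equal one. We use two standard facts. An arrangement of $s$ hyperplanes in $\mathbb R^d$ has $O(s^d)$ faces. By Esseen (1966), there is a constant $C_d$ such that every random vector $W$ in $\mathbb R^d$ satisfies
$$\Pr(|W|\le1)\le C_d\int_{|\xi|\le1}\big|\mathbb E\,e^{\mathrm i\xi^\top W}\big|\,d\xi. \tag{1}$$

**Plant:** The plant is
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+w'_k, \tag{2}$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, $y_k\in\mathbb R^p$ and disturbances $w_k,w'_k$.

**Assumption 1.** The matrices $A,B,C$ and a bound $E_{st}>0$ on $|x_0|$ are known.

**Assumption 2.** At each step, the controller sends one of $L_j\ge2$ symbols to actuator $j$ and receives one of $N_i\ge2$ symbols from sensor $i$. The links are noiseless, and all devices know the time $k$.

A scheme *achieves the rate* $\rho\in(0,1]$ if there are $E_w,\Gamma>0$ such that $|x_k|\le\Gamma\rho^k$ for all $k$ whenever $|x_0|\le E_{st}$ and $|w_k|,|w'_k|\le E_w\rho^k$. We call $\rho\in(0,1]$ *regular* if no eigenvalue of $A$ has modulus $\rho$.

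For a set $J$ of inputs, let $A^J$ be the map induced by $A$ on the quotient of $\mathbb R^n$ by the subspace reachable from the inputs outside $J$. For a set $I$ of outputs, let $A_I$ be the restriction of $A$ to the subspace unobservable from the outputs outside $I$. Our data-rate conditions are
$$M_\rho(A^\emptyset)=1,\qquad \prod_{j\in J}L_j>M_\rho(A^J)\quad\text{for all }J\ne\emptyset, \tag{U}$$
$$M_\rho(A_\emptyset)=1,\qquad \prod_{i\in I}N_i>M_\rho(A_I)\quad\text{for all }I\ne\emptyset. \tag{Y}$$
For a controllable and observable plant with $m=p=1$, they read $L_1>M_\rho(A)$ and $N_1>M_\rho(A)$.

## 2. Input Quantization

In this section the controller measures the state.

### 2.1 Input Encoding

On receiving the symbol $\sigma_{j,k}$, actuator $j$ applies
$$u_{j,k}=g_{j,k}\,\rho^k\sigma_{j,k},\qquad \sigma_{j,k}\in\{0,\dots,L_j-1\}-\tfrac{L_j-1}{2}, \tag{3}$$
where the gains $g_{j,k}>0$ are fixed in advance. We say that the gains have *ripple* $\varepsilon$ if, for $k\ge n$, they are periodic in $k$ and lie in $(\bar g,(1+\varepsilon)\bar g)$ for some $\bar g>0$.

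Let $\rho$ be regular. Divide all signals by $\rho^k$, and choose coordinates $(z,\zeta)$ in which
$$A/\rho=\operatorname{diag}(F,F_s),\qquad\|F^{-1}\|<1,\qquad\|F_s\|<1.$$
Up to disturbances of order $E_w$, the plant becomes
$$z_{k+1}=Fz_k+\sum_jb_jg_{j,k}\sigma_{j,k},\quad \zeta_{k+1}=F_s\zeta_k+\sum_jb^s_jg_{j,k}\sigma_{j,k},\quad y_{i,k}=c_iz_k+c^s_i\zeta_k. \tag{4}$$
Bounded gains keep $\zeta$ bounded. Our task is thus to keep $z\in\mathbb R^d$ bounded, and we may assume $d\ge1$. It is enough to do so for *some* small $E_{st}>0$, because the whole design can be rescaled.

Let $V_I:=\{z: c_iF^kz=0\text{ for all }i\notin I,\ k\ge0\}$. We call $(F,c_i,N_i)$ *feasible* if
$$V_\emptyset=\{0\},\qquad\prod_{i\in I}N_i>\big|\det(F|_{V_I})\big|\quad\text{for all }I\neq\emptyset.$$
Every $A$-invariant subspace splits along $(z,\zeta)$. Hence (Y) says that $(F,c_i,N_i)$ is feasible, and by duality (U) says that $(F^\top,b_j^\top,L_j)$ is feasible. Feasibility persists when $F$ is replaced by $F/\theta$ with $\theta<1$ close to one. It also implies, by observability, that uniformly in $z$ and $k_0\ge0$,
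$$\max_{i,\ k_0\le k<k_0+d}|c_iF^kz|\gtrsim\|F^{-1}\|^{-k_0}|z|. \tag{5}$$

### 2.2 Volume Estimate

The following estimate serves both the actuators and the sensors. Indices $(i,k)$ range over $1\le i\le p$ and $0\le k<T$.

**Lemma 1.** *Let $\|F^{-1}\|<1$, let $(F,c_i,N_i)$ be feasible, and put $\Delta:=|\det F|$. There are numbers $a_i\in[1,N_i)$ with the following property. If each $Z_{i,k}\subset\mathbb R$ is a union of at most $Q$ intervals of length at most $K$, then*
$$\int_{|x|\le2}\ \prod_{(i,k):\,c_iF^kx\notin Z_{i,k}}a_i^{-1}\,dx\ \lesssim\ T^{2d}\Delta^{-T}. \tag{6}$$
*The constant depends on the sets $Z_{i,k}$ only through $Q$ and $K$.*

**Proof.** Given sets $S_i\subset\{0,\dots,T-1\}$, let $\Omega$ be the set of $x\in\mathcal B(0,2)$ such that $c_iF^kx$ lies in a prescribed interval of length $K$ for every $i$ and $k\in S_i$. We first bound the volume of $\Omega$.

1) *One output.* Let $p=1$ and $f_k:=(c_1F^k)^\top$. Define
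$$G:=\sum_{k<0}f_kf_k^\top\succ0,\qquad G_S:=G+\sum_{k\in S}f_kf_k^\top.$$
Since $G_{[0,k)}=(F^k)^\top GF^k$, we have
$$1+f_k^\top G_{[0,k)}^{-1}f_k=\frac{\det G_{[0,k+1)}}{\det G_{[0,k)}}=\Delta^2.$$
Insert the elements of $S=S_1$ in increasing order. Because $G_{S\cap[0,k)}\preceq G_{[0,k)}$, each insertion multiplies the determinant by at least $\Delta^2$. Hence $\det G_S\ge\Delta^{2|S|}\det G$. The difference $x$ of any two points of $\Omega$ satisfies $x^\top G_Sx\le16\|G\|+K^2T$. Therefore $\operatorname{vol}\Omega\lesssim T^{d/2}\Delta^{-|S|}$.

2) *Several outputs.* Fix an ordering $\pi$ of the outputs and label them accordingly. Put $U_i:=V_{\{i+1,\dots,p\}}$, so that $U_0=\mathbb R^d$ and $U_p=\{0\}$. On $U_{i-1}/U_i$, the row $c_i$ and the map induced by $F$ form an observable pair. Let $r_i^\pi\ge0$ be the logarithm of the absolute determinant of this map.

Write $x=x^1+\dots+x^p$ with $x^i\in U_{i-1}\cap U_i^\perp$. Then $c_iF^kx$ depends only on $x^1,\dots,x^i$. Integrating over $x^p,\dots,x^1$ in turn and using step 1, we obtain, for $r=r^\pi$,
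$$\operatorname{vol}\Omega\lesssim T^{d/2}\exp\Big(-\sum_ir_i|S_i|\Big). \tag{7}$$
By taking geometric means, (7) extends to every convex combination $r$ of the vectors $r^\pi$.

Feasibility gives $\sum_{l\ge i}(\log N_l-r^\pi_l)>0$ for every $i$. Given a probability vector $\omega$, choose $\pi$ so that $\omega_1\le\dots\le\omega_p$. Summation by parts yields $\sum_i\omega_i(\log N_i-r_i^\pi)>0$. By the minimax theorem, some convex combination $r$ satisfies $r_i<\log N_i$ for all $i$. Set $a_i:=e^{r_i}$, and note that $\prod_ia_i=\Delta$.

3) *Summation.* The endpoints of the intervals define at most $2QpT$ hyperplanes, and hence $O(T^d)$ open cells. On each cell the sets $S_i:=\{k:c_iF^kx\in Z_{i,k}\}$ are constant, and the part of the cell in $\mathcal B(0,2)$ lies in a set $\Omega$. By (7), its contribution to (6) is
$$\lesssim T^{d/2}\prod_ia_i^{-|S_i|}a_i^{-(T-|S_i|)}=T^{d/2}\Delta^{-T}.\qquad\blacksquare$$

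### 2.3 Construction of Gain Sequence $\{g_{j,k}\}$

Fix $\varepsilon>0$. A *block* of length $T$ is an array $g\in(1,1+\varepsilon)^{m\times T}$, and a *word* $\sigma$ is an array of symbols of the same size. Together they move $z$ to $F^Tz+\Phi(g,\sigma)$, where
$$\Phi(g,\sigma):=\sum_{j,k}F^{T-1-k}b_jg_{j,k}\sigma_{j,k}$$
is bilinear. The set of states that the block can steer into $Y$ is
$$\operatorname{Pre}_g(Y):=\bigcup_\sigma F^{-T}\big(Y-\Phi(g,\sigma)\big).$$
The points $F^{-T}\Phi(g,\sigma)$ lie in a ball that does not depend on $T$.

**Lemma 2.** *Let $\rho$ be regular and let (U) hold.*

*(a) There is $\theta\in(0,1)$ such that, for every $T$, some block $g$ of length $T$ satisfies $\operatorname{vol}\operatorname{Pre}_g(\mathcal B(0,\theta^T/2))\gtrsim T^{-2d}$.*

*(b) There are a block $g^*$ and words $\sigma^0,\sigma^1$, of some length $\ell$, such that the linear map $g\mapsto\Phi(g,\sigma^1-\sigma^0)$ is onto $\mathbb R^d$ and vanishes at $g^*$.*

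**Proof.** Choose $\theta<1$ so that $(F^\top/\theta,b_j^\top,L_j)$ is feasible, and take $a_j<L_j$ from Lemma 1. Put $\kappa:=\max_ja_j/L_j<1$ and $\Delta_\theta:=|\det(F/\theta)|$.

1) *Collisions.* Let the gains be independent and uniform on $[1+\varepsilon/3,1+2\varepsilon/3]$. Let $e:=\sigma^1-\sigma^0$ be the difference of two independent uniform words. After reversing the time index,
$$W:=\Phi(g,e)=\sum_{j,k}F^kb_jg_{j,k}e_{j,k}.$$
The integer $e_{j,k}$ vanishes with probability $1/L_j$. Hence the characteristic function of $g_{j,k}e_{j,k}$ at $t$ has modulus at most $1/L_j+6/(\varepsilon|t|)$. For a large constant $K$, this modulus is therefore at most $\psi_j(t)$, where $\psi_j(t):=1$ for $|t|\le K$ and $\psi_j(t):=1/a_j$ otherwise.

Let $S$ be a set of indices $(j,k)$. The event $\operatorname{supp}e\subset S$ is independent of the part of $W$ indexed by $S$. We apply (1) to that part divided by $\theta^T$. Since $\psi_j$ is nonincreasing in $|t|$ and $1/L_j\le\kappa\psi_j$, Lemma 1 gives
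$$\Pr\big(\operatorname{supp}e\subset S,\ |W|\le\theta^T\big)\lesssim\kappa^{|S^c|}\!\int_{|\xi|\le1}\prod_{j,k}\psi_j\big(\xi^\top(F/\theta)^kb_j\big)\,d\xi\lesssim\kappa^{|S^c|}T^{2d}\Delta_\theta^{-T}. \tag{8}$$

2) *Proof of (a).* By (8) with $S^c=\emptyset$, there is a block $g$ for which $\pi_g:=\Pr(|W|\le\theta^T\mid g)\lesssim T^{2d}\Delta_\theta^{-T}$. Let $f$ be the average over $\sigma$ of the indicators of the balls $\mathcal B(-\Phi(g,\sigma),\theta^T/2)$, and let $V$ be their common volume. Then $\int f=V$ and $\int f^2\le\pi_gV$. By the Cauchy–Schwarz inequality, the union of the balls has volume at least $V/\pi_g\gtrsim T^{-2d}|\det F|^T$. Applying $F^{-T}$ proves (a).

3) *Proof of (b).* The points $\theta^{-T}\Phi(g,\sigma)$ lie in the image of a fixed ball under the expanding map $(F/\theta)^T$. This image can be split into $O(\Delta_\theta^T)$ sets of diameter at most one. Hence
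$$\Pr(|W|\le\theta^T)\gtrsim\Delta_\theta^{-T}. \tag{9}$$
For a unit vector $\xi$, let $S(\xi):=\{(j,k):|\xi^\top F^kb_j|\le4/\varepsilon\}$. The count of faces of an arrangement shows that there are $O(T^d)$ such sets. By (5) for $(F^\top,b_j^\top)$, each omits at least $T/d-O(1)$ indices. Thus (8) gives
$$\Pr\big(|W|\le\theta^T,\ \operatorname{supp}e\subset S(\xi)\text{ for some unit }\xi\big)\lesssim\kappa^{T/d}T^{3d}\Delta_\theta^{-T}.$$
Compare this with (9). For a large $T=:\ell$, some outcome $(g,e)$ has $|W|\le1$ and $\operatorname{supp}e\not\subset S(\xi)$ for every unit $\xi$.

The image of $[-\varepsilon/4,\varepsilon/4]^{m\times\ell}$ under $\Phi(\cdot,e)$ is then a compact convex set whose support function is at least one on the unit sphere. It contains the unit ball, and in particular $-W$. Adding a preimage of $-W$ to $g$ gives $g^*$. $\blacksquare$

Let $\Lambda$ be a linear right inverse of the map in (b). There is $r_0>0$ such that $g^*+\Lambda v$ is a block whenever $|v|\le r_0$. We call this block a *switch tuned to* $v$. In it, sending $\sigma^1$ instead of $\sigma^0$ displaces $z$ by exactly $v$. A switch takes only $\ell$ steps, however precisely $v$ is specified. This allows us to turn the volume in (a) into an entire ball.

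**Proposition 3.** *Let $\rho$ be regular and let (U) hold. For arbitrarily large $P$, there are a block of length $P$ beginning with $g^*$ and a ball $\mathcal B(z^*,r)$, $r>0$, such that every point of this ball is steered into $\mathcal B(z^*,r/4)$ by a word beginning with $\sigma^0$.*

**Proof.** Take $T$ large and $g$ as in Lemma 2(a). Put
$$Y:=\operatorname{Pre}_g(\mathcal B(0,\theta^T)),\qquad s:=r_0/\sqrt d,\qquad\delta:=\|F\|^{-T}\theta^T/2.$$
The set in Lemma 2(a) is bounded uniformly in $T$. So it meets some translate of $[0,s)^d$ in a set $X$ of relative volume $\alpha\gtrsim T^{-2d}$. Moreover, $X+\mathcal B(0,\delta)\subset Y$.

1) *Filling a cube.* Give the torus $\mathbb R^d/s\mathbb Z^d$ total measure one. If $U$ has measure $u$, then the measure of $U\cap(U+v)$ has mean $u^2$ over $v$. We can therefore choose $v_1,\dots,v_h\in[0,s)^d$ successively so that the projection of $X+\sum_l\{0,v_l\}$ misses a set of measure at most $(1-\alpha)^{2^h}$.

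For $h:=\lceil\log_2(T^2/\alpha)\rceil$, this measure is at most $e^{-T^2}$, which is less than the measure of a ball of radius $\delta$. Hence
$$X':=X+\mathcal B(0,\delta)+\sum_{l\le h}\{0,v_l\}$$
projects onto the whole torus.

The set $X'$ lies in a cube $x^0+[0,(h+3)s]^d$. Thus every point of $x^0+[(h+3)s,(h+4)s]^d$ belongs to $X'+s\{0,\dots,h+4\}^d$. Extend the list $v_1,\dots,v_h$ by $h+4$ copies of $s$ times each coordinate vector. We obtain $h'=O(\log T)$ vectors of norm at most $r_0$ such that $Y+\sum_{l\le h'}\{0,v_l\}$ contains a cube of side $s$.

2) *Realizing the shifts.* The states that a switch tuned to $-v$ can steer into a set $Y'$ include a translate of $F^{-\ell}(Y'+\{0,v\})$. Starting from $g$, prepend switches tuned to $-F^{-(l-1)\ell}v_l$ for $l=1,\dots,h'$ in turn. Finally prepend $g^*$, to be used with $\sigma^0$.

The resulting block has length $P=T+(h'+1)\ell$. It steers a translate of $F^{-(h'+1)\ell}(Y+\sum_l\{0,v_l\})$ into $\mathcal B(0,\theta^T)$. This translate contains a ball $\mathcal B(z',r)$ with
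$$r=\tfrac s2\|F\|^{-(h'+1)\ell}\ge T^{-O(1)}.$$
Hence $\theta^T\le r/4$ for large $T$.

3) *Matching the centers.* Let $z^*$ solve $z^*=z'+F^{-P}z^*$. By linearity, the block steers $\mathcal B(z^*,r)=F^{-P}z^*+\mathcal B(z',r)$ into $z^*+\mathcal B(0,\theta^T)$. $\blacksquare$

**Theorem 4.** *Let Assumptions 1 and 2 hold, let $\rho$ be regular, and let (U) hold. For every $\varepsilon>0$, there are gains of ripple $\varepsilon$ and a state feedback with which the actuators (3) achieve the rate $\rho$.*

**Proof.** By controllability, some real inputs steer $z=0$ to $z^*$ in $n$ steps. Perturb them so that all are nonzero and the endpoint stays in $\mathcal B(z^*,r/4)$. They are then produced by symbols $\pm(L_j-1)/2$ and suitable positive gains.

After this start-up, repeat the block of Proposition 3, selecting each word from the state at the beginning of its period. If $E_{st}$ and $E_w$ are small, then $z_n\in\mathcal B(z^*,r)$, and the disturbances move $z$ by at most $r/2$ per period. Hence $z_{n+tP}\in\mathcal B(z^*,r)$ for all integers $t\ge0$, and $z$ is bounded. $\blacksquare$

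**Remark.** For one input and two levels, Proposition 3 has the following consequence. If $F$ is expanding, $b$ is a cyclic vector and $|\det F|<2$, then $\{\sum_{k\ge1}\pm g_kF^{-k}b\}$ has interior points for some periodic sequence $g_k$ arbitrarily close to one. The constant $2$ is sharp, since the set has volume zero when $|\det F|>2$.

## 3. Input and Output Quantization

The controller now sees only the symbols of the sensors, and the actuators remain as in (3).

### 3.1 Output Encoding

Sensor $i$ rounds its current measurement and sends the last digit:
$$q_{i,k}=\Big\lfloor\frac{y_{i,k}}{\mu_{i,k}\rho^k}\Big\rfloor\bmod N_i. \tag{10}$$
The steps $\mu_{i,k}>0$ are fixed in advance. In the normalized plant (4), the factor $\rho^k$ disappears. The next lemma shows that these symbols confine the state to a short list, whatever offsets the inputs add to the outputs.

**Lemma 5.** *Let $\|H^{-1}\|<1$ and let $(H,c_i,N_i)$ be feasible. There is $\tau>0$ such that, for every $\omega>0$ and all large $T$, some numbers $\gamma_{i,k}\in[1,2]$ have the following property. For all real $t_{i,k}$, the set*
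$$\big\{H^Tx:\ |x|\le1,\ \ \gamma_{i,k}c_iH^kx\in[t_{i,k}-\tau,\,t_{i,k}+1+\tau]+N_i\mathbb Z\ \text{ for all }i\text{ and }k<T\big\} \tag{11}$$
*is covered by at most $e^{\omega T}$ unit balls centered in it.*

**Proof.** Take $a_i$ from Lemma 1 and put $\Delta:=|\det H|$. Choose $\tau$ so that $1/\tau$ is an integer and $(1+5\tau)/N_i<1/a_i$ for all $i$.

1) *Reduction to volumes.* For $t'_{i,k}\in\tau\mathbb Z$, let $X$ be the set of $x\in\mathcal B(0,2)$ such that
$$\gamma_{i,k}c_iH^kx\in[t'_{i,k},\,t'_{i,k}+1+5\tau]+N_i\mathbb Z \tag{12}$$
for all $(i,k)$. Modulo $N_i$, there are $\prod_i(N_i/\tau)^T=:e^{C_1T}$ choices of $t'$.

Take a maximal family of points $H^Tx_a$ in (11) with mutual distances greater than one. For a small constant $\tau'>0$, the sets $x_a+H^{-T}\mathcal B(0,\tau')$ are disjoint and lie in a single set $X$. So the family has $\lesssim\Delta^T\operatorname{vol}X$ members. It suffices to make $\operatorname{vol}X\le e^{\omega T/2}\Delta^{-T}$ for every $t'$.

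2) *Moments.* Let the $\gamma_{i,k}$ be independent and uniform on $[1,2]$. Fix $t'$ and an integer $h>2C_1/\omega$. The indicator of the set on the right of (12) is majorized by an $N_i$-periodic trigonometric polynomial $f_{i,k}$ of mean less than $1/a_i$. For each $i$, we take these polynomials to be translates of a single one. Let $D$ bound their degrees.

Given $x_1,\dots,x_h$, call $l$ *free at* $(i,k)$ if
$$\Big|\sum_{l'\le l}m_{l'}\,c_iH^kx_{l'}\Big|>K\quad\text{for all integers }|m_{l'}|\le D\text{ with }m_l\ne0.$$
The probability that $x_1,\dots,x_h$ all satisfy (12) at $(i,k)$ is at most
$$\mathbb E\prod_{l\text{ free}}f_{i,k}(\gamma_{i,k}c_iH^kx_l).$$
In the expansion of this product, every term other than the product of the means has expectation $O(1/K)$. For large $K$, independent of $T$, the probability is therefore at most $\prod_{l\text{ free}}a_i^{-1}$.

Once $x_1,\dots,x_{l-1}$ are fixed, $l$ is free unless $c_iH^kx_l$ lies in one of at most $(2D+1)^h$ intervals of length at most $2K$. Integrating over $x_h,\dots,x_1$ in turn with Lemma 1, we get
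$$\mathbb E(\operatorname{vol}X)^h\lesssim(T^{2d}\Delta^{-T})^h.$$
By Markov's inequality, the required volume bound fails for some $t'$ with probability $\lesssim T^{2dh}e^{(C_1-h\omega/2)T}$. This tends to zero. $\blacksquare$

### 3.2 Controller and Step Sequence $\{\mu_{i,k}\}$

To resolve the list, the controller uses the spare switch $g^*$ in Proposition 3 to shift the outputs relative to the sensor thresholds. These shifts take the place of transmitted quantization centers.

**Theorem 6.** *Let Assumptions 1 and 2 hold, let $\rho$ be regular, and let (U) and (Y) hold. For every $\varepsilon>0$, there are gains of ripple $\varepsilon$, steps $\mu_{i,k}$ that are periodic for $k\ge n$, and a controller computing $\sigma_k$ from $q_0,\dots,q_{k-1}$, with which the devices (3) and (10) achieve the rate $\rho$.*

**Proof.** We work with (4). Choose $\theta<1$ so that $(F/\theta,c_i,N_i)$ is feasible, and $\beta>0$ so that $\|F\|^\beta\le\theta^{-1/8}$. The remaining constants will be fixed in the order
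$$P,\quad\eta,\quad\nu,\quad\omega,\quad T,\quad R_0,\quad\mu,\quad(E_{st},E_w).$$
Here $P\ge d$ is a large period from Proposition 3, and $T$ is a large multiple of $P$.

After the start-up of Theorem 4, time is divided into identical cycles. A cycle has a first phase of $T$ steps and a second phase of $R:=\lfloor\beta T/(2\nu P)\rfloor$ *rounds*. Each round consists of $\nu$ *shifting* periods followed by $\nu$ *listening* periods, all of length $P$. The second phase has length $T_2\le\beta T$, and $\nu R\ge\beta T/(4P)$ for large $T$.

We prove by induction that, at the start of every cycle, the controller knows a point $\hat z$ with
$$\hat z\in\mathcal B(z^*,r),\qquad z=\hat z+\mu x,\qquad|x|\le1. \tag{13}$$
This implies that $z$ is bounded. For the first cycle, (13) holds if $E_{st}$ and $E_w$ are small.

Using Proposition 3 repeatedly, the controller selects *nominal words* for the whole cycle that would bring $\hat z$ into $\mathcal B(z^*,r/4)$. It sends these words, except for the substitutions in step 3.

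It also runs a disturbance-free copy $(\bar z,\bar\zeta,\bar y)$ of (4) with the actual inputs. The state $\bar z$ is reset to $\hat z$ in each cycle, while $\bar\zeta$ starts from zero and is never reset. At the $k$th step of a cycle,
$$z-\bar z=\mu F^kx+O(E_{st}+E_w),\qquad y_i-\bar y_i=\mu c_iF^kx+O(E_{st}+E_w), \tag{14}$$
uniformly over the cycles. Since $E_{st}$ and $E_w$ are fixed last, these remainders are as small as we wish.

1) *Listing.* Apply Lemma 5 to $H=F/\theta$, and use the steps $\mu_{i,k}=\mu\theta^k/\gamma_{i,k}$ in the first phase. By (14), $H^Tx$ belongs to the set (11) with $t_{i,k}=q_{i,k}-\bar y_{i,k}/\mu_{i,k}$. The controller thus obtains at most $e^{\omega T}$ *candidates* $\xi_a$, of norm at most $\|F\|^T$, one of which is within $\theta^T$ of $\xi:=F^Tx$.

2) *Steps of the second phase.* From now on, $k$ is counted from the start of the second phase. For numbers $\gamma'_{i,k}\in[1,2]$, set
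$$\mu_{i,k}:=\mu\theta^{3T/4}/\gamma'_{i,k},\qquad\phi_{i,k}(\delta):=\gamma'_{i,k}\theta^{-3T/4}c_iF^k\delta.$$
By the choice of $\beta$, for large $T$,
$$|\delta|\le\theta^T\ \Longrightarrow\ |\phi_{i,k}(\delta)|\le2|c_i|\theta^{T/8}\le\eta/8. \tag{15}$$
We claim that $\eta$ and $\gamma'$ can be chosen so that the following holds.

(A) *If $\theta^{T/2}\le|\delta|\le2\|F\|^T$, then at least $R/2$ rounds contain a listening index $(i,k)$ with $\operatorname{dist}(\phi_{i,k}(\delta),\mathbb Z)\ge\eta$.*

This shell of vectors $\delta$ contains a $\theta^T$-net of at most $e^{C_2T}$ points, where $C_2>0$ depends only on $F$ and $\theta$. Let the $\gamma'_{i,k}$ be independent and uniform, and fix $\delta$ in the net. By (5), for large $T$, each listening period has an index with $\theta^{-3T/4}|c_iF^k\delta|\ge1$. At that index, $\operatorname{dist}(\phi_{i,k}(\delta),\mathbb Z)<2\eta$ with probability at most $8\eta$.

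Hence the probability that at least half of the rounds have no listening index with distance at least $2\eta$ is at most
$$2^R(8\eta)^{\nu R/2}\le(32\eta)^{\beta T/(8P)}.$$
Fix $\eta$ with $(32\eta)^{\beta/(8P)}<e^{-C_2}$. This choice does not depend on $\nu$. A union bound over the net, together with (15), proves (A).

3) *Shifting.* In each shifting period, tune the leading switch to a vector $\mu v$ with $|v|\le R_0$. The controller has one free bit in that period, namely whether to substitute $\sigma^1$ for $\sigma^0$. We claim that the tunings can be fixed in advance so that the following holds.

(B) *For every listening index $(i,k)$ with $c_i\ne0$, and whatever happened before its round, the $2^\nu$ bit patterns of that round give values of $\bar y_{i,k}/\mu_{i,k}$ that meet every arc of length $\eta/3$ in $\mathbb R/\mathbb Z$.*

A substitution displaces $z$ by $\mu v$ and $\zeta$ by $\zeta^*+\mu\Lambda_sv$, where $\zeta^*$ and the matrix $\Lambda_s$ do not depend on $P$ or $\mu$. At a listening index $k'\ge P-\ell$ steps later, it therefore shifts $\bar y_{i,k}/\mu_{i,k}$ by an affine function of $v$ with linear part
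$$\gamma'_{i,k}\theta^{-3T/4}\big(c_iF^{k'}+c_i^sF_s^{k'}\Lambda_s\big).$$
This linear part does not depend on $\mu$. It is nonzero for large $P$, because $|c_iF^{k'}|\ge|c_i|$ and $F_s^{k'}\to0$. The shifts due to different substitutions add.

Draw the vectors $v$ independently and uniformly from $\mathcal B(0,R_0)$. As $R_0\to\infty$, the $\nu$ shifts at a given index converge modulo one to independent uniform variables. The convergence is in total variation and is uniform in the constant terms, hence in $\mu$.

For independent uniform variables on $\mathbb R/\mathbb Z$, the $2^\nu-1$ nonempty subset sums are uniform and pairwise independent. Divide the circle into $n_\eta:=\lceil6/\eta\rceil$ equal arcs. By Chebyshev's inequality, the sums miss at least one of these arcs with probability at most $n_\eta^2/(2^\nu-1)$.

A round has $p\nu P$ listening indices. Fix $\nu$ so that $p\nu Pn_\eta^2/(2^\nu-1)\le1/2$. For large $R_0$ and every $\mu>0$, each round then has tunings for which no arc is missed at any of its listening indices with $c_i\ne0$. Every arc of length $\eta/3$ contains one of the $n_\eta$ arcs, and earlier events only translate the set of values. This proves (B).

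4) *Resolving the list.* The *prediction* of a candidate $\xi_a$ at $(i,k)$ is $\bar y_{i,k}/\mu_{i,k}+\phi_{i,k}(\xi_a)$. A choice of the free bits *separates* two candidates if, at some index, both predictions are at distance at least $\eta/3$ from $\mathbb Z$ and their integer parts differ modulo $N_i$.

Let $|\xi_b-\xi_a|\ge\theta^{T/2}$. Take an index given by (A), and put $t:=\phi_{i,k}(\xi_b-\xi_a)$. Necessarily $c_i\neq0$. The function $s\mapsto\lfloor s+t\rfloor-\lfloor s\rfloor$ on $\mathbb R/\mathbb Z$ takes two consecutive values, each on an arc of length at least $\eta$. At least one value is nonzero modulo $N_i$. The pair is separated if the prediction of $\xi_a$ falls in the middle third of the corresponding arc. By (B), some bit pattern of the round achieves this, whatever the earlier bits are.

Uniformly random bits thus fail to separate the pair with probability at most
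$$(1-2^{-\nu})^{R/2}\le\exp\big(-2^{-\nu}\beta T/(8\nu P)\big).$$
There are at most $e^{2\omega T}$ pairs. Fix $\omega$ with $2\omega<2^{-\nu}\beta/(8\nu P)$. Then some choice of bits separates all pairs at distance at least $\theta^{T/2}$. The controller selects such a choice at the end of the first phase.

Call a candidate *compatible* if each of its predictions is within $\eta/4$ of a number whose integer part gives the received symbol. By (14) and (15), the candidate nearest to $\xi$ is compatible. Two separated candidates cannot both be compatible. Hence any compatible candidate $\hat\xi$ satisfies $|\hat\xi-\xi|\le2\theta^{T/2}$.

5) *Closing the cycle.* At the end of the cycle, set $\hat z:=\bar z+\mu F^{T_2}\hat\xi$. By (14),
$$|z-\hat z|\le2\mu\theta^{3T/8}+O(E_{st}+E_w)\le\mu.$$
The tunings, the substitutions and the term $\mu F^{T_2}\hat\xi$ move $\hat z$ from the nominal endpoint by at most $C_3\mu$, where $C_3$ depends on $T$ and $R_0$ but not on $\mu$. Fix $\mu$ so that $C_3\mu\le r/2$ and $\mu R_0\le r_0$. The first inequality restores (13). The second keeps all gains of the cycle in $(1,1+\varepsilon)$. $\blacksquare$

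**Remark.** If $A$ has no eigenvalue on the unit circle, the case $\rho=1$ covers persistent disturbances. Otherwise one can take $\rho<1$ and restart the scheme every $k_0$ steps, where $\Gamma\rho^{k_0}\le E_{st}$. The state then stays bounded under disturbances of size $E_w\rho^{k_0}$, but the actuator steps follow a sawtooth.

### 3.3 Necessity of the Data-Rate Conditions

In a *general scheme*, sensor $i$ may use the whole past of $y_i$ and unlimited messages from the controller. Actuator $j$ may apply any function of the symbols it has received. All devices are deterministic and causal, and the controller sees only the sensor symbols.

**Theorem 7.** *Under Assumptions 1 and 2, the following are equivalent.*

*(i) For $w=w'=0$, some general scheme yields $|x_k|\le\Gamma\rho^k$ for all $|x_0|\le E_{st}$, with some $\Gamma$ and $\rho<1$.*

*(ii) The plant is stabilizable and detectable, and (U) and (Y) hold with $\rho=1$.*

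*(iii) The memoryless devices (3) and (10) achieve some rate $\rho<1$, with arbitrarily small ripple in the actuator gains.*

*In this case, the infimum of the rates $\rho$ is the same in (i) and (iii).*

**Proof.** Clearly (iii) implies (i). If (ii) holds, then (U) and (Y) hold for all regular $\rho<1$ close to one, and Theorem 6 gives (iii).

Assume (i). We use the usual volume argument, as in Matveev and Savkin (2005). Let $V$ be the spectral subspace of $A_I$ for the eigenvalues of modulus greater than $\rho$. Suppose that two initial states in $V$ produce the same symbols on the links in $I$ during $T$ steps. By induction, they also produce the same outputs outside $I$, the same messages and the same inputs. So their images under $(A/\rho)^T$ are within $2\Gamma$ of each other.

Thus $(A/\rho)^T(V\cap\mathcal B(0,E_{st}))$ is covered by $\prod_{i\in I}N_i^T$ sets of diameter at most $2\Gamma$. Comparing volumes as $T\to\infty$ gives the first of the inequalities
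$$\prod_{i\in I}N_i\ge M_\rho(A_I),\qquad\prod_{j\in J}L_j\ge M_\rho(A^J). \tag{16}$$
For the second, project the state onto the corresponding spectral subspace of $A^J$. The contribution of the inputs to this projection at time $T$ takes at most $\prod_{j\in J}L_j^T$ values, and the same comparison applies.

With $I=J=\emptyset$, (16) gives detectability and stabilizability. For $\rho'>\rho$, either $M_{\rho'}(X)<M_\rho(X)$ or $M_{\rho'}(X)=1$. Since $N_i,L_j\ge2$, (16) implies (U) and (Y) for every $\rho'\in(\rho,1]$. This proves (ii) and, by Theorem 6, the last assertion. $\blacksquare$

## 4. Numerical Examples

### 4.1 Comparison of Data-Rate Conditions

Consider the inverted pendulum of Wakaiki, Zanma and Liu (2017), with $C=[1\ 0\ 1\ 0]$ and sampling period $0.03$. The sampled eigenvalues are approximately $1.238$, $1$, $0.851$ and $0.489$. The first two modes are controllable and observable.

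The quantizer ranges in that paper decay at the rate $\rho=0.8845$. For this rate, $M_\rho(A)\approx1.238/0.8845^2\approx1.58<2$. Hence one bit in each direction suffices.

| Number of levels | Sensor to controller | Controller to sensor | Controller to actuator |
|---|---|---|---|
| Wakaiki, Zanma and Liu (2017) | 151 | 301 | 1601 |
| Theorem 6 | 2 | no link | 2 |

The comparison concerns alphabet sizes only. Their design is explicit and has a moderate transient, which we do not claim for ours.

### 4.2 Actuators without Ripple

We show that Theorem 4 fails for eventually constant gains. The polynomial $\chi(s):=s^3+20s^2+1000s-20$ has a root $t\in(0.0199,0.02)$, and
$$\chi(s)=(s-t)\big(s^2+(20+t)s+M\big),\qquad M=1000+20t+t^2\in(1000.39,\,1000.41).$$
Let $(A,B)$ be a controllable single-input pair whose characteristic polynomial is the quadratic factor. Its eigenvalues have modulus $\sqrt M$, so (U) holds with $\rho=1$ and $L_1=1001$.

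Let the gain be constant, and label the symbols $0,\dots,1000$. Since $\chi(A)=0$, subtracting $(1,20,1000,-20)$ from four consecutive symbols does not change the final state. Thus the lexicographically least word with a given effect has no four consecutive symbols of the form $(\ge1,\ \ge20,\ 1000,\ \le980)$.

By Bonferroni's inequality, a uniform word of length $100$ contains this pattern with probability at least
$$97\cdot\frac{1000\cdot981^2}{1001^4}-\binom{97}{2}\frac1{1001^2}>0.088.$$
If $T$ is a multiple of $100$, words of length $T$ therefore have at most $1001^T\,0.912^{T/100}\le1000.12^T$ different effects.

The states that can be steered into $\mathcal B(0,\Gamma)$ in $T$ steps consequently have area at most $\pi\Gamma^2(1000.12/M)^T$, which tends to zero. So only a null set of states can be kept bounded. A finite start-up with other gains does not change this conclusion.

### 4.3 Sensors without Wrap-Around

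Saturating sensors cannot replace (10) in general. Consider $y_{k+1}=ay_k+u_{k-D}$, where $a>1$, $D\ge1$ and the delay line starts at zero. Suppose that the sensor applies a nondecreasing $N$-valued function to $y_k$, and that the controller selects this function from $N'$ prescheduled ones. Transmitting one of $N'$ quantization centers is a special case.

Given the symbols before time $k_0$, each of the next $D$ outputs is a known increasing function of $y_0$. The available thresholds split the values of $y_0$ into at most $1+DN'(N-1)\le DN'N$ intervals. On each interval, the next $D$ symbols are determined. There are thus at most $(DN'N)^h$ symbol strings of length $hD$, and the volume argument of Theorem 7 shows that boundedness requires
$$N'N\ge a^D/D.$$
For $a=1.5$ and $D=50$, this forces $N'N>10^7$. For the same plant, Theorem 6 uses a binary sensor, a binary actuator and no third link.

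## 5. Conclusion

For known linear plants with a known initial state bound, scheduled memoryless converters achieve exponential convergence whenever any coding scheme over the same alphabets does. The actuators need only a short start-up and an arbitrarily small periodic ripple on a geometric zoom. The sensors need wrap-around, but no observer and no messages from the controller. Neither the ripple nor the wrap-around can simply be dropped. It remains open to find explicit schedules with moderate overshoot, and to decide whether constant actuator gains suffice for almost every plant.
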